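\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sol}{\mathsf{sol}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\cvx}{\mathsf{cvx}}
\newcommand{\lip}{\mathsf{lip}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\clip}{\operatorname{clip}}
\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}\,}
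\allowdisplaybreaks

\title{The Sample Complexity of Omniprediction\\ for Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Livni-Navon, Reingold and Yang (ICML 2023) showed that a single predictor can be post-processed to solve a large family of loss minimization tasks with group constraints, provided that it is group calibrated and satisfies a group-wise form of multiaccuracy or multicalibration. These hypotheses are now known to cost between $\eps^{-8/3}$ and $\eps^{-3}$ samples. We replace them by a weaker condition, which is also necessary once the benchmark class contains the zero function: the predictor should be an omnipredictor \emph{without} constraints and should be calibrated on a suitable number of intervals.

For convex tasks with any number of constraints, we show that monotone post-processing loses nothing and needs only two intervals. With $t$ groups and $N$ hypotheses, this gives a deterministic omnipredictor from $O((\log N+t\log(1/\eps))/\eps^2)$ samples, which is optimal up to the factor $\log(1/\eps)$. An analogous result holds for arbitrary tasks with finitely many actions. With the unrestricted post-processing of the original theorems, the sample complexity for convex tasks is $\Theta(\log N/\eps^2+t/\eps^{5/2})$. Finally, for non-convex Lipschitz objectives, one linear equality constraint forces $\Omega(t/\eps^{5/2})$ samples under every post-processing that solves the simulated task. Thus constraints can make omniprediction strictly harder.
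\end{abstract}

\tableofcontents

\section{Introduction}
A risk score is often trained once and then handed to many decision makers. One clinic may use it to allocate a fixed number of appointments. Another may use it to choose doses while treating two subpopulations at equal rates. The learner knows neither their losses nor their constraints. For losses alone, this problem is addressed by the omnipredictors of Gopalan, Kalai, Reingold, Sharan and Wieder~\cite{GKRSW}, and its statistical cost is now understood. Serving all losses in a rich family up to error $\eps$ takes $\widetilde O(\eps^{-2})$ samples, about as many as serving one~\cite{OKK,NR}. In this paper we ask how many more samples are needed to serve the constraints as well.

\paragraph{Omniprediction with Constraints.}
We use the framework of Hu, Livni-Navon, Reingold and Yang~\cite{HLRY}. Individuals $x$ have binary outcomes $y$ and are divided into $t$ groups. A task asks for an action function that minimizes an expected loss subject to any number of constraints on other expectations. Each of these may depend on the group, the action and the outcome. A decision maker who holds a predictor $p$ solves the task on the \emph{simulated distribution}, in which $y=1$ with probability $p(x)$, searching over a class $\cC_p$ of post-processings of $p$. The predictor is an omnipredictor if the result is nearly feasible on the true distribution and nearly as good as the best feasible hypothesis in a benchmark class $\cC$.

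The main result of \cite{HLRY} consists of three sufficient conditions, their Theorems 4.4, 4.6 and 4.7. Each asks for calibration within the groups. In addition, they ask for group multiaccuracy for convex tasks of a special form, group multicalibration for convex Lipschitz tasks, and group level-set multiaccuracy for arbitrary tasks with finitely many actions.

\paragraph{The Known Conditions Are Expensive.}
Take one group and $N=|\cC|=\mathrm{poly}(1/\eps)$. Multicalibration then has sample complexity $\widetilde\Theta(\eps^{-3})$~\cite{CLNR}. The other two conditions are instances of calibrated multiaccuracy. Lu, Noarov and Roth~\cite{LNR} showed that its sample complexity is
\[
\widetilde\Theta\left(\frac{\log N}{\eps^2}+\frac{(\log N)^{1/3}}{\eps^{8/3}}\right)
\]
for deterministic predictors, which are the predictors considered in \cite{HLRY}. For randomized predictors it is $\widetilde\Theta(\log N/\eps^2+\eps^{-5/2})$. To our knowledge, combining these algorithms with \cite{HLRY} gives the best previous rates for constrained omniprediction. Since the rates are tight for the conditions, further progress requires weaker conditions.

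\subsection{Our Contributions}

\paragraph{Characterizing Constrained Omniprediction.}
Theorem~\ref{thm:char} shows that an unconstrained omnipredictor is a constrained one as soon as it is calibrated on every partition of its range into $k$ intervals per group. Here $k$ depends on the class $\cC_p$. Both conditions are necessary when $\cC$ contains the zero function. No multiaccuracy or strict feasibility is assumed, and the errors do not depend on the number of constraints. Theorem~\ref{thm:reduction} then converts any unconstrained omnipredictor into a constrained one, in near-linear time and without access to $\cC$.

\paragraph{Learning at the Unconstrained Rate.}
For convex tasks we prove that it suffices to use post-processings that are monotone in $p(x)$ within each group, and for these $k=2$. For a finite action set $A$ it suffices to use mixtures of step functions, and then $k=|A|$. Consequently, all three task families in the main result of \cite{HLRY} have deterministic omnipredictors at the rate $\widetilde O(\eps^{-2})$. This is faster than calibrated multiaccuracy can be achieved, even with randomized predictors.

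\paragraph{The Exact Rate for Unrestricted Post-Processing.}
The theorems of \cite{HLRY} let $\cC_p$ contain all functions of the group and the prediction. We obtain this same conclusion with $\eps^{-5/2}$ in place of $\eps^{-8/3}$, and we prove a lower bound that matches up to a constant factor. Table~\ref{tab:rates} collects the rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clll}
\hline
Setting & Tasks & Post-processing & Sample complexity\\
\hline
I & convex & monotone & $(\log(N/\delta)+t)/\eps^2$\\
II & finite action set $A$ & mixed step functions & $(\log(N/\delta)+t|A|)/\eps^2$\\
III & convex & unrestricted & $\log(N/\delta)/\eps^2+t/\eps^{5/2}$\\
IV & finite action set $A$ & unrestricted & $(\log(N/\delta)+t|A|)/\eps^2+t/\eps^{5/2}$\\
V & Lipschitz & unrestricted & $\log(N/\delta)/\eps^2+t/\eps^{5/2}$\\
\hline
\end{tabular}
\caption{The rates of Theorems~\ref{thm:upper} and~\ref{thm:lower}, with failure probability $\delta$. Rows III--V are tight up to constants (row IV for $N\ge\eps^{-1/2}$). In rows I and II the upper bound has an additional term $t\log(1/\eps)/\eps^2$.}
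\label{tab:rates}
\end{table}

\paragraph{Constraints Can Be Strictly Harder.}
One might hope that a suitable post-processing class always restores the rate $\eps^{-2}$. Theorem~\ref{thm:plugin} rules this out. For Lipschitz objectives and one linear equality constraint, every method whose actions solve the simulated task needs $\Omega(t/\eps^{5/2})$ samples, even with two hypotheses. Without the constraint, $\widetilde O(t/\eps^2)$ samples suffice.

\subsection{Related Work}
Multicalibration was introduced in \cite{HKRR}. It was shown to imply omniprediction in \cite{GKRSW}, and calibrated multiaccuracy was proposed as a cheaper route in \cite{GHKRW}. Okoroafor, Kleinberg and Kim~\cite{OKK} showed that calibration against thresholds is enough when there are no constraints, and obtained randomized omnipredictors at the rate $\widetilde O(\eps^{-2})$. Balakrishnan et al.~\cite{BHHLZ} extended such guarantees to subgroups, and Noarov and Roth~\cite{NR} made the predictors deterministic. Our unconstrained learner follows these works. Its one new feature is that it removes a logarithmic overhead, which we need for the tight rows of Table~\ref{tab:rates}.

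Casacuberta et al.~\cite{CGKRST} proved that unconstrained omniprediction requires no form of calibration, whereas loss outcome indistinguishability does. Our converse shows that constraints also force calibration. The zero hypothesis plays a role in it similar to that of their neutral action.

The exponent $5/2$ appears for calibrated multiaccuracy in the lower bound of Gibbs and Tibshirani~\cite{GT} and in the matching bounds of \cite{LNR}. We use the hard distributions of those works, which are small perturbations of a known increasing function. Their bounds do not apply directly, because an omnipredictor is not required to be multiaccurate. The upper bound of \cite{LNR} rounds a score to $K$ values at a cost of $O(K^{-2})$, and uses randomness to preserve multiaccuracy. We balance the same two errors, but our characterization lets us give up multiaccuracy and merge values deterministically.

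Our minimax argument is a form of the Blackwell--Le Cam criterion for comparing experiments~\cite{Blackwell,LeCam}. The monotonicity argument is in the spirit of the complete class theorem of Karlin and Rubin~\cite{KR}, except that one rule must serve all convex functions at once, whichever action they favor. For binary actions and equalized odds, the sufficiency of randomized thresholds is due to Hardt, Price and Srebro~\cite{HPS}. Lemma 5.2 of \cite{HLRY} gives rank-preserving solutions under one linear constraint per group with a sign condition. Our reduction starts with the pool-adjacent-violators algorithm~\cite{ABERS}, whose omniprediction properties are studied in \cite{GSTT}.

Globus-Harris et al.~\cite{GGJKMR} post-process multicalibrated predictors for classification under particular fairness constraints on intersecting groups. Bechavod, Lu and Roth~\cite{BLR} study omniprediction with long-term constraints in an online model. We stay in the batch model of \cite{HLRY}, in which each task refers to one partition into groups.

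\section{Problem Setup}
Let $X$ be a finite set of individuals. None of our bounds depends on $|X|$. Let $g:X\to[t]$ be a group partition and let $\cD$ be a distribution over $X\times\{0,1\}$. The action set $A$ is either $[0,1]$ or a finite set $\{0,1,\dots,|A|-1\}$ with $|A|\ge2$. We put $m_A=2$ in the first case and $m_A=|A|$ in the second. An action function is a map $c:X\to\Delta_A$ into the distributions over $A$. Deterministic maps are a special case, and $\cC_{\mathsf{all}}$ is the class of all action functions. We fix a non-empty class $\cC$ of hypotheses $c:X\to A$.

A predictor is a deterministic function $p:X\to[0,1]$. Its simulated distribution $\cD_p$ has the same $x$-marginal as $\cD$, and has $\Pr[y=1\mid x]=p(x)$. Unmarked expectations are over $\cD$, and inside them we write $g,p,c$ for $g(x),p(x),c(x)$.

\subsection{Constrained Loss Minimization Tasks}
A \emph{group function} is a map $f:[t]\times A\times\{0,1\}\to\bR$. We put $\partial f(i,a)=f(i,a,1)-f(i,a,0)$, and we extend $f$ by $f(i,a,v)=f(i,a,0)+v\,\partial f(i,a)$ for $v\in[0,1]$. The true and simulated values of an action function $c$ are
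\[
L(f,c)=\E\E_{a\sim c(x)}f(g,a,y),\qquad L_p(f,c)=\E\E_{a\sim c(x)}f(g,a,p).
\]
They satisfy
\begin{equation}\label{eq:diff}
L(f,c)-L_p(f,c)=\E\Big[(y-p)\E_{a\sim c(x)}\partial f(g,a)\Big].
\end{equation}
A task $T$ consists of an objective $f_0$ and constraints $(f_j)_{j\in J}$, where $J$ is an arbitrary set. Define
\begin{align*}
\sol_\cD(T,\beta,\eps)&=\{c: L(f_0,c)\le\beta\text{ and }L(f_j,c)\le\eps\text{ for all }j\in J\},\\
\opt_\cD(T,\cC,\eps)&=\inf\{\beta:\cC\cap\sol_\cD(T,\beta,\eps)\neq\emptyset\}.
\end{align*}
The versions for $\cD_p$ use $L_p$. We write $\cT(\cF)$ for the set of all tasks whose objective and constraints lie in a family $\cF$.

\begin{definition}
For $A=[0,1]$, the family $\cF_\lip$ consists of the group functions that are continuous in $a$ and for which each $\partial f(i,\cdot)$ is $2$-Lipschitz with values in $[-2,2]$. The family $\cF_\cvx$ consists of the members of $\cF_\lip$ that are convex in $a$. For finite $A$, the family $\cF_\fin$ consists of all group functions with $|\partial f|\le2$.
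\end{definition}

The family $\cF_\cvx$ covers the functions in Theorems 4.4 and 4.6 of \cite{HLRY},\footnote{Their Theorem 4.4 formally allows a convex function to jump at an endpoint of $[0,1]$. Such a function is a bounded pointwise limit of its piecewise linear interpolants, which lie in $\cF_\cvx$. The inequalities in Lemmas~\ref{lm:key} and~\ref{lm:transfer} pass to this limit, so our upper bounds cover it too.} and $\cF_\fin$ covers those in their Theorem 4.7. In particular, budgets, statistical parity and equalized odds are included.

\subsection{Omnipredictors and Post-Processing Classes}
\begin{definition}[{\cite[Definition 2.1]{HLRY}}]\label{def:omni}
A predictor $p$ is a $(\cT,\cC,\cC_p,\eps)$-omnipredictor on $\cD$ if
\[
\cC_p\cap\sol_{\cD_p}(T,\beta+\eps/3,2\eps/3)\subseteq\sol_\cD(T,\beta^*+\eps,\eps)
\]
for every $T\in\cT$ such that $\beta^*=\opt_\cD(T,\cC,0)$ and $\beta=\opt_{\cD_p}(T,\cC_p,\eps/3)$ are finite.
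\end{definition}

A function on $[t]\times[0,1]$ is a \emph{$k$-step function} if, for each $i$, its restriction to group $i$ is constant on each part of some partition of $[0,1]$ into at most $k$ intervals. For $k=\infty$ we impose no restriction.

\begin{definition}
The class $\cC_p(g)$ consists of the functions $x\mapsto\tau(g(x),p(x))$ with $\tau:[t]\times[0,1]\to A$. The class $\cC_p^{\mathsf{rand}}(g)$ allows $\tau$ to take values in $\Delta_A$. For $A=[0,1]$, the class $\cC_p^{\mathsf{mon}}(g)\subseteq\cC_p(g)$ requires each $\tau(i,\cdot)$ to be non-decreasing or non-increasing. For finite $A$, the class $\cC_p^{\mathsf{step}}(g)\subseteq\cC_p^{\mathsf{rand}}(g)$ requires $\tau$ to be a mixture of $A$-valued $|A|$-step functions.
\end{definition}

The first two classes are those of \cite{HLRY}. A \emph{setting} is one of the following five choices of a family $\cF$, a class $\cC_p$ and a number $k$:
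\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
&\text{I}&\text{II}&\text{III}&\text{IV}&\text{V}\\\hline
\cF&\cF_\cvx&\cF_\fin&\cF_\cvx&\cF_\fin&\cF_\lip\\
\cC_p&\cC_p^{\mathsf{mon}}(g)&\cC_p^{\mathsf{step}}(g)&\cC_p(g)&\cC_p^{\mathsf{rand}}(g)&\cC_p^{\mathsf{rand}}(g)\\
k&2&|A|&\infty&\infty&\infty
\end{array}
\]
In a given setting, an \emph{$\eps$-omnipredictor} means a $(\cT(\cF),\cC,\cC_p,\eps)$-omnipredictor. The \emph{sample complexity} of the setting is the least $n$ with the following property. For all $X$, $g$ and $\cC$ with $|\cC|\le N$, some learner takes $n$ i.i.d.\ samples from an arbitrary $\cD$ and returns an $\eps$-omnipredictor with probability at least $1-\delta$. The learner may use random bits during training.

\subsection{Interval Calibration and Unconstrained Regret}
\begin{definition}
Let $\Sigma_k$ be the set of $k$-step functions with values in $\{-1,1\}$. Define
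\[
\Cal_k(p)=\max_{\sigma\in\Sigma_k}\E[(y-p)\,\sigma(g,p)].
\]
\end{definition}
This quantity is non-decreasing in $k$. It is a group-wise form of threshold calibration~\cite{OKK} for $k=2$, and of decision calibration~\cite{ZKSME} for finite $k$. For $k=\infty$ it is the group calibration error of \cite{HLRY}.

For $f\in\cF$, the \emph{best response} $b_f(i,v)$ is the smallest minimizer of $f(i,\cdot,v)$. Put
\[
H_f(i,v)=f(i,b_f(i,v),v),\qquad \phi_f(i,v)=\partial f(i,b_f(i,v)).
\]
\begin{definition}
The unconstrained regret and the simulated gap of $p$ are
\[
\Reg(p)=\sup_{f\in\cF,\,c\in\cC}\big(\E f(g,b_f(g,p),y)-L(f,c)\big),\qquad
\Gap(p)=\sup_{f\in\cF,\,c\in\cC}\big(\E H_f(g,p)-L(f,c)\big).
\]
\end{definition}
Thus $\Reg(p)\le\eps$ says that $p$ is an omnipredictor in the sense of \cite{GKRSW}, for losses that may depend on the group.

\section{Our Approach}\label{sec:approach}
We start from the following criterion.

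\begin{lemma}[{\cite[Lemma 3.1]{HLRY}}]\label{lm:criterion}
A predictor $p$ is a $(\cT(\cF),\cC,\cC_p,\eps)$-omnipredictor if both of the following hold.
\begin{enumerate}
\item Each $c\in\cC$ has some $c'\in\cC_p$ with $L_p(f,c')\le L(f,c)+\eps/3$ for all $f\in\cF$.
\item Each $c'\in\cC_p$ satisfies $L(f,c')\le L_p(f,c')+\eps/3$ for all $f\in\cF$.
\end{enumerate}
\end{lemma}

In \cite{HLRY}, the function $c'$ in the first condition is obtained by conditioning $c(x)$ on $(g(x),p(x))$. This choice has two costs. Comparing $c'$ with $c$ uses multiaccuracy. Also, $c'$ can oscillate as a function of $p(x)$, so the second condition uses full calibration. Our key lemma avoids both by choosing $c'$ as a strategy in a game against $\cF$.

\begin{lemma}\label{lm:key}
Fix a setting, a convex subfamily $\cF'\subseteq\cF$, a predictor $p$, an action function $c$ and $\alpha\in\bR$. Suppose that $\E H_f(g,p)\le L(f,c)+\alpha$ for every $f\in\cF'$. Then there is a single $c'\in\cC_p$ such that
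\[
L_p(f,c')\le L(f,c)+\alpha\qquad\text{for every }f\in\cF'.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:approach}. When $\cD=\cD_p$, the hypothesis of Lemma~\ref{lm:key} holds with $\alpha=0$. This shows that the smaller classes in Settings I and II lose nothing.

\begin{corollary}\label{cor:complete}
In each setting, every action function $c$ has some $c'\in\cC_p$ with $L_p(f,c')\le L_p(f,c)$ for all $f\in\cF$. Hence $\opt_{\cD_p}(T,\cC_p,\eps)=\opt_{\cD_p}(T,\cC_{\mathsf{all}},\eps)$ for all $T\in\cT(\cF)$ and $\eps\ge0$.
\end{corollary}

Optimizing over these classes is still a convex or linear program (Appendix~\ref{app:opt}).

\section{Omnipredictors from Unconstrained Regret and Interval Calibration}\label{sec:omni}
The proofs for this section are in Appendix~\ref{app:omni}. We begin with the characterization.

\begin{theorem}\label{thm:char}
In each setting the following hold.
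\begin{enumerate}
\item[(a)] If $\Reg(p)\le\eps/6$ and $\Cal_k(p)\le\eps/12$, then $p$ is an $\eps$-omnipredictor.
\item[(b)] If $\cC$ contains the constant function $0$ and $p$ is an $\eps$-omnipredictor, then $\Reg(p)\le13\eps$ and $\Cal_k(p)\le2\eps$.
\end{enumerate}
Part (a) remains true if $\cF$ is replaced by a convex subfamily, both in $\Reg$ and in the set of tasks.
\end{theorem}

The hypotheses of each of the three theorems of \cite{HLRY} imply small $\Cal_\infty$ and small regret for the corresponding family. Up to constants, they therefore imply the hypothesis of (a).

Next we show that calibration can be added to any predictor while almost preserving its regret.

\begin{theorem}\label{thm:reduction}
Fix a setting and $\alpha,\delta\in(0,1/2)$. There is an algorithm that receives a predictor $s$ and
\[
n=O\left(\frac{t\min\{k,\alpha^{-1/2}\}+\log(1/\delta)}{\alpha^2}\right)
\]
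fresh samples, and returns a predictor $p$ such that, with probability at least $1-\delta$,
\[
\Reg(p)\le\Reg(s)+\alpha\qquad\text{and}\qquad\Cal_k(p)\le\alpha.
\]
It evaluates $g$ and $s$ on the sample, takes $O(n\log n)$ further steps, and does not access $\cC$.
\end{theorem}

Neither theorem requires $\cC$ to be finite. For finite $\cC$, we combine them with an unconstrained learner.

\begin{theorem}\label{thm:upper}
For $\eps,\delta\in(0,1/2)$, the sample complexity of each setting is
\[
O\left(\frac{\log(N/\delta)+t\,m_A+t\min\{k,\eps^{-1/2}\}+t\log(1/\eps)}{\eps^2}\right).
\]
\end{theorem}

The last term comes only from the unconstrained learner, and it is dominated when $k=\infty$. That learner enumerates a finite class of tests, and we make no claim of efficiency for it. For convex tasks it also relaxes the requirement that the partition be known during training.

\begin{corollary}\label{cor:unknown}
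Let $\cG$ be a finite family of partitions $g:X\to[t]$. With probability at least $1-\delta$, from
\[
O\left(\frac{\log(N|\cG|/\delta)+t\log(1/\eps)}{\eps^2}\right)
\]
samples one can learn a single predictor that is an $\eps$-omnipredictor in Setting I for every $g\in\cG$.
\end{corollary}

\section{The Cost of Constraints}\label{sec:lower}
The following lower bound matches Theorem~\ref{thm:upper} except for its last term.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le10^{-8}$, $0<\delta\le1/100$ and $N\ge2$. In Setting IV assume also that $N\ge\eps^{-1/2}$. The sample complexity of each setting is
\[
\Omega\left(\frac{\log(N/\delta)+t\,m_A+t\min\{k,\eps^{-1/2}\}}{\eps^2}\right).
\]
\end{theorem}

The proof uses only tasks with at most one constraint and with $|\partial f|\le1$. For $A=[0,1]$, all its functions are convex, $1$-Lipschitz, and special in the sense of \cite{HLRY}. So the bounds for Settings III and IV apply to the conclusions of their three theorems as stated there.

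For convex tasks, the term $t/\eps^{5/2}$ disappears when we pass from Setting III to Setting I. Without convexity, no such remedy exists. To state this, we let the learner choose the actions for each task in any way, using all its data. We require only that they solve the simulated task. Some such requirement is needed, since otherwise the learner could ignore $p$ and train separately for each task.

\begin{definition}\label{def:plugin}
A predictor $p$ together with action functions $(c_T)_{T\in\cT}$ is an $\eps$-plug-in solution for $(\cT,\cC)$ on $\cD$ if, for every $T\in\cT$ for which the two optima below are finite,
\[
c_T\in\sol_{\cD_p}\big(T,\opt_{\cD_p}(T,\cC_{\mathsf{all}},0)+\eps,\eps\big)\cap\sol_\cD\big(T,\opt_\cD(T,\cC,0)+\eps,\eps\big).
\]
\end{definition}

Given the $x$-marginal, a $(\cT,\cC,\cC_p,\eps)$-omnipredictor yields an $\eps$-plug-in solution whenever $\cC_p$ attains every simulated optimum up to $2\eps/3$.

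\begin{theorem}\label{thm:plugin}
Let $A=[0,1]$ and $0<\eps\le10^{-8}$. Let $\cT$ consist of the tasks whose objective is a group function that is $1$-Lipschitz in $a$ with $|\partial f_0|\le1$, and which have either no constraints or the two constraints $\pm a(y-\theta)$ for some $\theta\in[0,1]$. For every $t$ there are $X$, $g$ and $\cC$ with $|\cC|=2$ such that learning an $\eps$-plug-in solution with probability $2/3$ requires $\Omega(t/\eps^{5/2})$ samples. This holds even if the $x$-marginal is known.
\end{theorem}

The two constraints form one linear equality, which prescribes the precision $\E[ay]/\E[a]$. The bound is tight, by Theorem~\ref{thm:upper} and Corollary~\ref{cor:complete} in Setting V. If the constraints are removed, the best responses to any $p$ with $\Reg(p)\le\eps$ form a plug-in solution, and $O(t\log(1/\eps)/\eps^2)$ samples suffice (Lemma~\ref{lm:unconstrained}). The proofs for this section are in Appendix~\ref{app:lower}.

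\appendix

\section{Proofs for Section~\ref{sec:approach}}\label{app:approach}
\subsection{Proof of Lemma~\ref{lm:criterion}}
We recall the argument of \cite{HLRY}. The first condition maps each feasible $c\in\cC$ to a member of $\cC_p$ that is $(\eps/3)$-feasible on $\cD_p$ and whose objective is larger by at most $\eps/3$. Hence $\beta\le\beta^*+\eps/3$. Now let $c'\in\cC_p\cap\sol_{\cD_p}(T,\beta+\eps/3,2\eps/3)$. The second condition gives $L(f_0,c')\le\beta+2\eps/3\le\beta^*+\eps$ and $L(f_j,c')\le\eps$ for all $j\in J$. \qed

\subsection{Proof of Lemma~\ref{lm:key}}
We first record some properties of best responses.

\begin{claim}\label{cl:br}
Let $f\in\cF$ and fix a group, which we omit from the notation.
\begin{enumerate}
\item[(a)] $H_f$ is concave and $2$-Lipschitz, and $H_f(v)\le f(b_f(u),v)=H_f(u)+(v-u)\phi_f(u)$ for all $u,v$.
\item[(b)] $\phi_f$ is non-increasing, and $u\mapsto f(b_f(u),y)$ is monotone for each $y\in\{0,1\}$.
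\item[(c)] If $A$ is finite, then $b_f$ is an $|A|$-step function.
\item[(d)] If $A=[0,1]$ and $f(\cdot,0),f(\cdot,1)$ are strictly convex, then $b_f$ is monotone.
\end{enumerate}
\end{claim}
\begin{proof}
(a) $H_f$ is a minimum of affine functions with slopes in $[-2,2]$, and $f(b_f(u),\cdot)$ is one of them.

(b) For $u<u'$, the affine function $d(v)=f(b_f(u'),v)-f(b_f(u),v)$ satisfies $d(u)\ge0\ge d(u')$. So its slope $\phi_f(u')-\phi_f(u)$ is at most $0$, and $d(0)\ge0\ge d(1)$.

(c) The set $\{v:b_f(v)=a\}$ is defined by strict and weak affine inequalities in $v$, so it is an interval.

(d) Let $a_y=b_f(y)$ for $y=0,1$, and suppose $a_0\le a_1$. Both $f(\cdot,0)$ and $f(\cdot,1)$ strictly decrease on $[0,a_0]$ and strictly increase on $[a_1,1]$. Hence $b_f(v)\in[a_0,a_1]$ for all $v$. On this interval $f(\cdot,0)$ strictly increases and $f(\cdot,1)$ strictly decreases, so $\partial f$ strictly decreases. Since $\partial f(b_f(v))$ is non-increasing by (b), $b_f$ is non-decreasing. If $a_0>a_1$, reflect $A$ to see that $b_f$ is non-increasing.
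\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:key}]
The class $\cC_p$ is compact in every setting, with the weak topology on $\Delta_A$. In particular, in Setting I it is a finite union of polytopes. Each $L_p(f,\cdot)$ is continuous. By the finite intersection property, it suffices to find, for any $f_1,\dots,f_m\in\cF'$ and $\rho>0$, some $c'\in\cC_p$ with
\begin{equation}\label{eq:finite}
L_p(f_j,c')\le L(f_j,c)+\alpha+\rho\qquad\text{for all }j\in[m].
\end{equation}
For a probability vector $\lambda$ on $[m]$, write $f_\lambda=\sum_j\lambda_jf_j\in\cF'$.

\emph{Settings II, IV and V.} Here $\cC_p$ is convex and $L_p(f,\cdot)$ is affine. The class contains every best response $b_f(g,p)$, by Claim~\ref{cl:br}(c) in Setting II. The minimax theorem gives
\[
\min_{c'\in\cC_p}\max_\lambda\big(L_p(f_\lambda,c')-L(f_\lambda,c)\big)=\max_\lambda\big(\E H_{f_\lambda}(g,p)-L(f_\lambda,c)\big)\le\alpha,
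\]
which implies \eqref{eq:finite}.

\emph{Settings I and III.} It suffices to find a monotone $c'$. For $h\in[0,1]^X$ let
\[
\Psi(h,\lambda)=L_p(f_\lambda,h)-L(f_\lambda,c)+\rho\E[h^2].
\]
This function is continuous, convex in $h$ and affine in $\lambda$, so it has a saddle point $(h^*,\lambda^*)$. Comparing $h^*$ with $b_{f_{\lambda^*}}(g,p)$ gives $\Psi(h^*,\lambda^*)\le\alpha+\rho$. Hence $\Psi(h^*,\lambda)\le\alpha+\rho$ for every $\lambda$, so $h^*$ satisfies \eqref{eq:finite}.

Let $F(i,a,y)=f_{\lambda^*}(i,a,y)+\rho a^2$. Then $F\in\cF_\cvx$ is strictly convex in $a$, and $h^*$ minimizes $L_p(F,\cdot)$ over $[0,1]^X$. So $h^*$ agrees almost surely with $c'=b_F(g,p)$. This $c'$ satisfies \eqref{eq:finite}, and it lies in $\cC_p^{\mathsf{mon}}(g)$ by Claim~\ref{cl:br}(d).
\end{proof}

\section{Proofs for Section~\ref{sec:omni}}\label{app:omni}
\subsection{Proof of Theorem~\ref{thm:char}}
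We need one helper lemma.

\begin{lemma}\label{lm:transfer}
In each setting, $|\Reg(p)-\Gap(p)|\le2\Cal_2(p)$. Moreover, $|L(f,c')-L_p(f,c')|\le4\Cal_k(p)$ for all $f\in\cF$ and $c'\in\cC_p$.
\end{lemma}
\begin{proof}
We apply Claim~\ref{cl:signs} to the signed measure $\nu(i,v)=\E[(y-p)\one(g=i,p=v)]$, for which $[\nu]_k=\Cal_k(p)$. For each $f$,
\[
\E f(g,b_f(g,p),y)-\E H_f(g,p)=\E[(y-p)\phi_f(g,p)].
\]
Each $\phi_f(i,\cdot)$ is monotone and bounded by $2$, so the first assertion follows from Claim~\ref{cl:signs}(b).

For the second, write $c'=\tau(g,p)$ and use \eqref{eq:diff}. In Setting I, $\partial f(i,\tau(i,\cdot))$ is a $2$-Lipschitz function of a monotone map into $[0,1]$. Its total variation is thus at most $2$, and Claim~\ref{cl:signs}(c) applies. In the other settings, $\E_{a\sim\tau(i,v)}\partial f(i,a)$ is a mixture of $k$-step functions bounded by $2$, and Claim~\ref{cl:signs}(a) applies.
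\end{proof}

From here on let $\chi(a)=\min\{a,1\}$. Thus $\chi(a)=a$ if $A=[0,1]$, and $\chi(a)=\one(a\ne0)$ if $A$ is finite.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a) Lemma~\ref{lm:transfer} gives $\Gap(p)\le\eps/6+2\eps/12=\eps/3$. So Lemma~\ref{lm:key} gives the first condition of Lemma~\ref{lm:criterion}. Lemma~\ref{lm:transfer} also gives the second. The same argument applies to a convex subfamily.

(b) Let $\sigma\in\Sigma_k$ and $c_\pm=\one(\sigma(g,p)=\pm1)$. Both functions lie in $\cC_p$. In Setting I this is because a $2$-step function is monotone. Consider the task with objective $0$ and the single constraint $\chi(a)y-\E[c_+p]$. The zero hypothesis is feasible on $\cD$, and $c_+$ is feasible on $\cD_p$. Hence $\beta^*=\beta=0$, and Definition~\ref{def:omni} gives $\E[c_+(y-p)]\le\eps$. In the same way, the constraint $\chi(a)(1-y)-\E[c_-(1-p)]$ gives $\E[c_-(p-y)]\le\eps$. Adding the two yields $\E[(y-p)\sigma(g,p)]\le2\eps$. So $\Cal_k(p)\le2\eps$.

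Now consider the unconstrained task with objective $f\in\cF$. By Corollary~\ref{cor:complete}, some $c'\in\cC_p$ attains the simulated optimum $\E H_f(g,p)$. For every $c\in\cC$, Lemma~\ref{lm:transfer} and Definition~\ref{def:omni} give
\[
\E H_f(g,p)=L_p(f,c')\le L(f,c')+8\eps\le L(f,c)+9\eps.
\]
Thus $\Gap(p)\le9\eps$ and $\Reg(p)\le13\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}
We describe the algorithm, analyze it on the sample, and then prove the theorem. Let $K=\lceil\sqrt{8/\alpha}\rceil$. In a group without sample points, predict $1/2$. In every other group do the following.
\begin{enumerate}
\item Partition $[0,1]$ into intervals, called blocks, each containing exactly one observed value of $s$. The mean of a block is the average outcome of the sample points whose score lies in it. While some block has mean at least that of its right neighbor, merge the two. Let $r_1<\dots<r_m$ be the final means. Let $Q_j$ be the fraction of the group's sample in the first $j$ blocks, with $Q_0=0$.
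\item Merge into one \emph{cell} all blocks $j$ that have the same triple $(\lfloor Kr_j\rfloor,\lfloor KQ_{j-1}\rfloor,\lfloor KQ_j\rfloor)$.
\item Let $p(x)$ be the mean of the cell containing $s(x)$.
\end{enumerate}
After sorting, these steps take linear time. Each coordinate of the triple is a non-decreasing integer in $[0,K]$. So the cells are intervals, and there are at most $3K+1$ in each group. Hence $p=\pi(g,s)$ for a $(3K+1)$-step function $\pi$ that is non-decreasing in each group. We write $\hE$ for the sample average.

\begin{lemma}\label{lm:empirical}
For every $f\in\cF$, we have $\hE H_f(g,p)\le\hE f(g,b_f(g,s),y)+4/K^2$.
\end{lemma}
\begin{proof}
It suffices to prove this within one group, which we omit from the notation. For a sample point, let $r$ be the mean of its block at the end of Step 1.

Every block has the following property: for each $u$, the sum of $y-r$ over its points with $s\le u$ is non-negative. This is true of the initial blocks. When two blocks merge, the new mean is at most the left mean and at least the right mean. So prefixes of the left block still have non-negative sums, and suffixes of the right block still have non-positive sums. As the total is zero, the property is preserved.

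Since $\phi_f$ is non-increasing, summation by parts in each block gives $\hE[(y-r)\phi_f(s)]\ge0$. Therefore
\begin{equation}\label{eq:pav}
\hE f(b_f(s),y)=\hE f(b_f(s),r)+\hE[(y-r)\phi_f(s)]\ge\hE H_f(r).
\end{equation}

It remains to bound the cost of Step 2. This is the classical second-order estimate for approximating a concave function. On a cell with one block, $p=r$. Consider a cell made of blocks $j,\dots,j'$ with $j<j'$. Then $r_{j'}-r_j\le1/K$. Blocks $j$ and $j+1$ share their second coordinate, and blocks $j$ and $j'$ share their third. So $\lfloor KQ_{j-1}\rfloor=\lfloor KQ_j\rfloor=\lfloor KQ_{j'}\rfloor$, and the cell holds at most a $1/K$ fraction of the group's sample. By Claim~\ref{cl:br}(a), $H_f(p)-H_f(r)\le(p-r)\phi_f(r)$. Since $p-r$ has average zero on the cell,
\[
\hE[H_f(p)-H_f(r)\mid\text{cell}]\le\hE[(p-r)(\phi_f(r)-\phi_f(r_{j'}))\mid\text{cell}]\le\frac{\phi_f(r_j)-\phi_f(r_{j'})}{K}.
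\]
The numerators sum to at most $4$ over all cells. So $\hE H_f(p)\le\hE H_f(r)+4/K^2$. Combining this with \eqref{eq:pav} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $k'=\min\{k,3K+1\}\ge2$ and
\[
\Delta=\max_{\sigma_0,\sigma_1\in\Sigma_{2k'}}\big(\hE\sigma_y(g,s)-\E\sigma_y(g,s)\big).
\]
A $2k'$-step function cannot alternate on $2k'+1$ points of one group. So the functions $\sigma_y(g,s)$ form a class of VC dimension at most $4tk'$. By Claim~\ref{cl:vc}(a), the stated sample size ensures $\Delta\le\alpha/16$ with probability at least $1-\delta$.

Suppose that $|h|\le B$ and that, for each $(i,y)$, the function $h(i,\cdot,y)$ is monotone on each part of a partition of $[0,1]$ into at most $k'$ intervals. Applying Claim~\ref{cl:signs}(b) separately for $y=0$ and $y=1$ gives
\begin{equation}\label{eq:uniform}
|\hE h(g,s,y)-\E h(g,s,y)|\le B\Delta.
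\end{equation}
This holds for all such $h$ at once, including those that depend on the sample.

For $\sigma\in\Sigma_k$, the function $\sigma(i,\pi(i,u))$ is a $k'$-step function. So \eqref{eq:uniform} applies with $B=1$ to $h(i,u,y)=(y-\pi(i,u))\sigma(i,\pi(i,u))$. Its sample average is zero by Step 3. Hence $\Cal_k(p)\le\Delta$.

Fix $f\in\cF$. Subtracting a function of the group from $f$ changes neither the best responses nor the differences that define $\Reg$ and $\Gap$. So assume $H_f(i,0)=0$ for all $i$. By Claim~\ref{cl:br}, $H_f(i,\pi(i,\cdot))$ is bounded by $2$ and monotone on each of two intervals, and $f(i,b_f(i,\cdot),y)$ is bounded by $4$ and monotone. Applying \eqref{eq:uniform} to both sides of Lemma~\ref{lm:empirical} gives
\[
\E H_f(g,p)\le\E f(g,b_f(g,s),y)+4/K^2+6\Delta.
\]
Thus $\Gap(p)\le\Reg(s)+\alpha/2+6\Delta$. By Lemma~\ref{lm:transfer}, $\Reg(p)\le\Reg(s)+\alpha/2+8\Delta\le\Reg(s)+\alpha$.
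\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:unknown}}
The next lemma uses the threshold tests of \cite{OKK} within each group.

\begin{lemma}\label{lm:unconstrained}
Let $|\cC|\le N$, let $\cG$ be a finite family of partitions into $t$ groups, and let $\alpha,\delta\in(0,1/2)$. In each setting,
\[
O\left(\frac{\log(N|\cG|/\delta)+t\,m_A+t\log(1/\alpha)}{\alpha^2}\right)
\]
samples suffice to learn, with probability at least $1-\delta$, a predictor $s$ with $\Reg(s)\le\alpha$ and $\Cal_2(s)\le\alpha$ for every $g\in\cG$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lm:tests}, with $\eta$ a small constant multiple of $\alpha$ and with its grid $V$. For every $g\in\cG$ and $c\in\cC$, include these tests $w(x,v)$:
\begin{itemize}
\item $\sigma(g(x),v)$ for $\sigma\in\Sigma_2$;
\item if $A=[0,1]$, the tests $\sigma(g(x),\tilde c(x))$ for $\sigma\in\Sigma_2$, where $\tilde c$ is $c$ rounded down to $V$;
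\item if $A$ is finite, the tests $\sigma(g(x),c(x))$ for all $\sigma:[t]\times A\to\{-1,1\}$.
\end{itemize}
The class $\Sigma_2$ has at most $(2|V|)^t$ restrictions to $[t]\times V$. So the logarithm of the number of tests is $O(\log(N|\cG|)+t\,m_A+t\log(1/\alpha))$, which gives the sample bound.

The first family of tests gives $\Cal_2(s)=O(\eta)$. The others give $|\E[(y-s)\partial f(g,c)]|=O(\eta)$ for all $f\in\cF$ and $c\in\cC$. For finite $A$ this holds because $\partial f/2$ is a convex combination of sign functions. For $A=[0,1]$, replacing $c$ by $\tilde c$ costs at most $2\eta$, and we then apply Claim~\ref{cl:signs}(c) to $\nu(i,a)=\E[(y-s)\one(g=i,\tilde c=a)]$. By \eqref{eq:diff},
\[
\E H_f(g,s)\le L_s(f,c)\le L(f,c)+O(\eta).
\]
So $\Gap(s)\le O(\eta)$, and Lemma~\ref{lm:transfer} gives $\Reg(s)\le O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Lemma~\ref{lm:unconstrained} with $\cG=\{g\}$, and then Theorem~\ref{thm:reduction} on fresh samples. In both use $\alpha=\eps/12$ and failure probability $\delta/2$. The output has $\Reg(p)\le\eps/6$ and $\Cal_k(p)\le\eps/12$, so Theorem~\ref{thm:char}(a) applies.
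\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
In Setting I we have $k=2$. So Theorem~\ref{thm:char}(a) applies, for every $g\in\cG$, to the output of Lemma~\ref{lm:unconstrained} with $\alpha=\eps/12$.
\end{proof}

\section{An Algorithm for Finitely Many Tests}
Up to logarithmic factors, the following lemma is Theorem 8.2 of Noarov and Roth~\cite{NR}. We follow their plan: learn a randomized predictor by an online-to-batch conversion~\cite{GJNPR}, make it accurate on frequent individuals, and fix its randomness. We replace their confidence intervals by one additional test, which avoids the logarithmic factors.

\begin{lemma}\label{lm:tests}
Let $\eta,\delta\in(0,1/2)$, $M=\lceil1/\eta\rceil$ and $V=\{0,1/M,\dots,1\}$. Let $W$ be a finite non-empty class of functions $w:X\times V\to[-1,1]$. From $O(\log(|W|/\delta)/\eta^2)$ samples one can learn $s:X\to V$ such that, with probability at least $1-\delta$,
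\[
\max_{w\in W}|\E[(y-s(x))w(x,s(x))]|\le183\eta.
\]
\end{lemma}
\begin{proof}
We use three independent samples of size $n=\lceil\eta^{-2}\ln(12|W|/\delta)\rceil$. Put $\Lambda=\eta^2n$, so that $3|W|\le e^\Lambda$ and $4e^{-\Lambda}\le\delta$. Let $\psi(u)=\min\{u^2,|u|\}$, which is $2$-Lipschitz, and let $\clip$ be the projection onto $[-1,1]$. For all real $u$ and $\xi$,
\begin{equation}\label{eq:clip}
\psi(u)\le2u\clip(u+\xi)+6\psi(\xi).
\end{equation}
Indeed, if $|\xi|\le|u|/2$, then $u\clip(u+\xi)\ge|u|\min\{1,|u|/2\}\ge\psi(u)/2$. Otherwise $\psi(u)\le4\psi(\xi)$. Also $u\clip(u+\xi)\ge-\psi(\xi)$, because the left side can be negative only if both $|u|$ and $|u+\xi|$ are at most $|\xi|$.

\emph{Step 1: an additional test.} Let $n_{x,y}$ count the occurrences of $(x,y)$ in the first sample. Put $e_{x,y}=\eta(n_{x,y}-n\cD(x,y))$ and $S=\sum_{x,y}\psi(e_{x,y})$. The mean of $S$ is at most $\eta^2\sum_{x,y}\mathrm{Var}(n_{x,y})\le\Lambda$. Changing one sample point changes $S$ by at most $4\eta$. By McDiarmid's inequality, $S\le4\Lambda$ except with probability $e^{-\Lambda}$. Define
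\[
w_0(x,v)=\clip\big(\eta(1-v)n_{x,1}-\eta v\,n_{x,0}\big),\qquad u(x,v)=\eta n\big((1-v)\cD(x,1)-v\,\cD(x,0)\big).
\]
Then $w_0=\clip(u+\xi)$ for $\xi(x,v)=(1-v)e_{x,1}-v\,e_{x,0}$, and $\psi(\xi(x,v))\le\psi(e_{x,0})+\psi(e_{x,1})$.

\emph{Step 2: a randomized predictor.} Let $W'=W\cup(-W)\cup\{w_0\}$, and let $(x_j,y_j)_{j\in[n]}$ be the second sample. We define $P_j:X\to\Delta_V$ in turn, and put
\[
G_j(w)=\E_{v\sim P_j(x_j)}[(y_j-v)w(x_j,v)].
\]
Let $\bar w_j$ be the average of the tests in $W'$ with weights proportional to $\exp(\eta\sum_{l<j}G_l(w))$. If $\bar w_j(x,0)\le0$, let $P_j(x)$ be the point mass at $0$. If not, and $\bar w_j(x,1)\ge0$, let it be the point mass at $1$. In the remaining case $\bar w_j(x,\cdot)$ changes sign, and we let $P_j(x)$ be a mixture of two adjacent grid points under which $\bar w_j(x,v)$ has mean zero. In all cases $G_j(\bar w_j)\le1/M\le\eta$. The standard regret bound for exponential weights gives, for every $w\in W'$,
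\[
\sum_jG_j(w)\le\sum_jG_j(\bar w_j)+\frac{\ln|W'|}{\eta}+\eta n\le3\eta n.
\]
Each $P_j$ depends only on earlier samples. By the Azuma--Hoeffding inequality, the conditional means of the $G_j(w)$ sum to at most $5\eta n$ for all $w\in W'$, except with probability $|W'|e^{-2\Lambda}\le e^{-\Lambda}$. For $P=\frac1n\sum_jP_j$ this reads
\begin{equation}\label{eq:batch}
\sum_x\E_{v\sim P(x)}[u(x,v)w(x,v)]\le5\Lambda\qquad\text{for all }w\in W'.
\end{equation}
Taking $w=w_0$ and using \eqref{eq:clip}, we get
\begin{equation}\label{eq:variance}
\sum_x\E_{v\sim P(x)}\psi(u(x,v))\le10\Lambda+6S\le34\Lambda.
\end{equation}

\emph{Step 3: fixing the randomness.} Draw $s(x)\sim P(x)$ independently for each $x$. In this paragraph expectations are over these draws. Write $u(x,s(x))=U_x+U_x'$, where $U_x=u(x,s(x))$ if this has absolute value at most $1$, and $U_x=0$ otherwise. Then \eqref{eq:variance} says that $\sum_x\E[U_x^2+|U_x'|]\le34\Lambda$. Since $e^z\le1+z+z^2$ for $|z|\le1$, inequality \eqref{eq:batch} gives, for $w\in W'$,
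\[
\E\exp\Big(\sum_xU_x\,w(x,s(x))\Big)\le\exp\Big(5\Lambda+\sum_x\E|U_x'|+\sum_x\E U_x^2\Big)\le e^{39\Lambda}.
\]
So $\sum_xU_xw(x,s(x))\le41\Lambda$ for all $w\in W'$, except with probability $e^{-\Lambda}\le1/4$. By Markov's inequality, $\sum_x|U_x'|\le136\Lambda$ except with probability $1/4$. Dividing by $\eta n$, we see that with probability at least $1/2$ the error of $s$ on every test in $W$ is at most $177\eta$.

Draw $R=\lceil2\Lambda\rceil$ such predictors independently. One of them has error at most $177\eta$, except with probability $e^{-\Lambda}$. Return the one with the least empirical error on the third sample. By Hoeffding's inequality, all $R|W|$ estimates are accurate to $3\eta$, except with probability $2R|W|e^{-9\Lambda/2}\le e^{-\Lambda}$. The returned predictor then has error at most $183\eta$. The total failure probability is at most $4e^{-\Lambda}\le\delta$.
\end{proof}

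\section{Optimization on the Simulated Distribution}\label{app:opt}
Suppose that $J$ is finite, that $\beta$ in Definition~\ref{def:omni} is finite, and that the distribution of $(g,p)$ is known. This distribution depends only on unlabeled data.

In Setting I there is no need to search over the $2^t$ choices of directions. Use one variable $\tau(i,v)\in[0,1]$ for each pair $(i,v)$ of positive probability, with no monotonicity requirement. Minimize the simulated value of $f_0+(\eps/3)a^2$, subject to each constraint having simulated value at most $\eps/3$. The objective is strictly convex, so the optimum is unique. By Corollary~\ref{cor:complete}, some monotone function is feasible and at least as good, so the optimum is itself monotone. Its simulated value for $f_0$ is at most $\beta+\eps/3$, as Definition~\ref{def:omni} requires.

In Setting II, an $|A|$-step function on one group is a path in a layered graph. A vertex records a value of $p$, the current action and the number of pieces used so far. Mixtures of paths are unit flows. So the task is a linear program of size polynomial in $t$, $|A|$, $|J|$ and the number of values of $p$.

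\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\subsection{A Family of Hard Distributions}
Both proofs use the following group-wise version of the family in \cite{GT,LNR}. Let $\eps\le10^{-8}$, and put
\[
K=\lfloor\eps^{-1/2}/400\rfloor\ge25,\qquad\gamma=100\eps.
\]
Then $\gamma^2\le\eps$ and $K^2\eps\le400^{-2}$. Let $X=[t]\times[K]$ carry the uniform distribution, and let $g(i,j)=i$ and $q(i,j)=1/4+j/(2K)$. For $z\in\{-1,1\}^X$, let $\cD^z$ be the distribution with conditional mean $p_z=q+\gamma z\in[1/8,7/8]$.

By Hoeffding's inequality, a Hamming ball of radius $|X|/4$ contains at most an $e^{-|X|/8}$ fraction of $\{-1,1\}^X$. So a greedy choice gives a set $Z$ of at least $e^{tK/8}$ sign vectors, any two of which differ on at least a quarter of $X$.

\begin{lemma}\label{lm:fano}
Suppose that each $z\in Z$ has a set of valid outputs. Suppose also that, whenever one output is valid for both $z$ and $z'$, there is $h:X\to\bR$ with
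\begin{equation}\label{eq:witness}
\E|h-zq|\le1/32\qquad\text{and}\qquad\E[(p_z-p_{z'})h]\le4\eps.
\end{equation}
Then a learner that returns a valid output with probability $2/3$ under every $\cD^z$, $z\in Z$, uses $\Omega(t/\eps^{5/2})$ samples.
\end{lemma}
\begin{proof}
If $z\ne z'$, the first inequality in \eqref{eq:witness} gives
\[
\E[(p_z-p_{z'})h]\ge2\gamma\E[q\,\one(z\ne z')]-\frac{2\gamma}{32}\ge\frac\gamma8-\frac\gamma{16}>4\eps,
\]
which contradicts the second. So a valid output determines $z$. The Kullback--Leibler divergence between any two of the distributions is at most $(2\gamma)^2/(\frac18\cdot\frac78)\le37\gamma^2$. With $n$ samples, Fano's inequality gives $2/3\le(37n\gamma^2+\ln2)/(tK/8)$. Since $tK\ge25$, this implies $37n\gamma^2\ge tK/24$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We prove two lemmas. In both we use this consequence of Definition~\ref{def:omni} for an $\eps$-omnipredictor: if $f\in\cF$ and $c'\in\cC_p$ minimizes $L_p(f,\cdot)$, then $L(f,c')\le L(f,c)+\eps$ for all $c\in\cC$.

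\begin{lemma}\label{lm:easy}
Each setting requires $\Omega((\log(N/\delta)+t\,m_A)/\eps^2)$ samples.
\end{lemma}
\begin{proof}
We give two instances in which an $\eps$-omnipredictor $p$ yields a classifier $\one(p>1/2)$ whose error is within $2\eps$ of the Bayes error, for every $\cD$. Their domains have sizes $\lfloor\log_2N\rfloor$ and $t(m_A-1)$, so Claim~\ref{cl:vc}(b) gives the result. Note that every classifier $h$ satisfies $\E[h\cdot(1/2-y)]=(\Pr[h\ne y]-\E y)/2$.

In the first instance, $|X|=\lfloor\log_2N\rfloor$, $g$ is constant and $\cC=\{0,1\}^X$. The function $\one(p>1/2)$ lies in $\cC_p$ and minimizes $L_p(f,\cdot)$ for $f=\chi(a)(1/2-y)$. The class $\cC$ contains a Bayes classifier, so the assertion follows.

In the second, $X=[t]\times[m_A-1]$, $g(i,a)=i$, and $\cC$ contains only $c(i,a)=a$. Let $h^*:X\to\{0,1\}$ be a Bayes classifier. Extend it to $[t]\times A$ by $h^*(i,0)=1-h^*(i,1)$, and by linear interpolation if $A=[0,1]$. Let $f(i,a,y)=h^*(i,a)(1/2-y)$. There is a $\{0,1\}$-valued $2$-step function $\tau$ with $h^*(i,\tau(i,v))=\one(v>1/2)$. The function $\tau(g,p)$ lies in $\cC_p$ and minimizes $L_p(f,\cdot)$. Comparing it with $c$ gives the assertion.
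\end{proof}

\begin{lemma}\label{lm:hard}
Settings III, IV and V require $\Omega(t/\eps^{5/2})$ samples.
\end{lemma}
\begin{proof}
Use the hard family, and call $p$ valid for $z$ if it is an $\eps$-omnipredictor on $\cD^z$. We choose $\cC$ so that it contains $0$ and so that every valid $p$ satisfies
\begin{equation}\label{eq:square}
\E_{\cD^z}(p-y)^2\le\E_{\cD^z}(q-y)^2+2\eps.
\end{equation}
In Settings III and V, take $\cC=\{0,q\}$. The function $p\in\cC_p$ minimizes the simulated value of $(a-y)^2/2$, which gives \eqref{eq:square}. In Setting IV, take $\cC=\{\one(q>\theta):\theta\in[0,1]\}$, which has $K+1\le N$ members. The objective $\chi(a)(\theta-y)$ gives
\[
\E_{\cD^z}[\one(p>\theta)(\theta-y)]\le\E_{\cD^z}[\one(q>\theta)(\theta-y)]+\eps.
\]
Since $\int_0^v(\theta-y)\,d\theta=((v-y)^2-y^2)/2$, integrating over $\theta\in[0,1]$ gives \eqref{eq:square}.

Suppose that $p$ is valid for $z$ and $z'$. By \eqref{eq:square}, $\E(p-p_z)^2\le\gamma^2+2\eps\le3\eps$, and so $\E(p-q)^2\le8\eps$. Let $\hat x$ be the point of group $g(x)$ whose $q$-value is nearest to $p(x)$, with ties broken in a fixed way. If $\hat x\ne x$, then $|p(x)-q(x)|\ge1/(4K)$. Hence $\Pr[\hat x\ne x]\le128K^2\eps\le1/64$, and $h(x)=z(\hat x)q(\hat x)$ satisfies $\E|h-zq|\le1/32$.

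The function $h$ depends only on $(g,p)$ and is bounded by $1$. By Theorem~\ref{thm:char}(b), $\Cal_\infty(p)\le2\eps$ under both distributions. Therefore
\[
\E[(p_z-p_{z'})h]=\E_{\cD^z}[(y-p)h]-\E_{\cD^{z'}}[(y-p)h]\le4\eps,
\]
and Lemma~\ref{lm:fano} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Settings I and II we have $k=m_A$, so Lemma~\ref{lm:easy} suffices. In the other settings, take the larger of the bounds in Lemmas~\ref{lm:easy} and~\ref{lm:hard}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plugin}}
Use the hard family with $\cC=\{0,q\}$. The zero function is feasible for every $T\in\cT$ under every distribution, so both optima in Definition~\ref{def:plugin} are finite. Call an output $(p,(c_T)_T)$ valid for $z$ if it is an $\eps$-plug-in solution on $\cD^z$. The following lemma shows that a non-convex objective can force the actions to follow any prescribed sign pattern.

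\begin{lemma}\label{lm:force}
Let the output be valid for some $z$. Let $\sigma\in\{-1,1\}^X$ and $c_\sigma=(1+\sigma q)/2$. Then there is a task $T_\sigma\in\cT$ with constraints $\pm a(y-\theta_\sigma)$ whose mean action $\mu_\sigma(x)=\E_{a\sim c_{T_\sigma}(x)}[a]$ satisfies $\E|\mu_\sigma-c_\sigma|\le1/64$.
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for the $L^2$ norm over $x$ and the random action. First let $a$ be the action chosen for the unconstrained task with objective $(a-y)^2/2$. Near-optimality on $\cD_p$ gives $\|a-p\|^2\le2\eps$. Comparison with $q$ on $\cD^z$ gives $\|a-p_z\|^2\le\gamma^2+2\eps\le3\eps$. Hence
\[
\|p-q\|^2\le(\sqrt2+\sqrt3+1)^2\eps\le18\eps.
\]

Let $r(a)=|2a-1|$, so that $r(c_\sigma)=q$. Let $d(i,a)$ be the distance from $a$ to the set $A_i=\{c_\sigma(i,j):j\in[K]\}$. The task $T_\sigma$ has objective
\[
f_0(i,a,y)=\tfrac15\big((r(a)-y)^2+d(i,a)\big)
\]
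and parameter $\theta_\sigma=\E[c_\sigma p]/\E[c_\sigma]\in[0,1]$. The objective is $1$-Lipschitz and $|\partial f_0|\le1$, so $T_\sigma\in\cT$. By the choice of $\theta_\sigma$, the function $c_\sigma$ is feasible on $\cD_p$.

Now let $a\sim c_{T_\sigma}(x)$. Comparing with $c_\sigma$ on $\cD_p$ gives
\[
\|r(a)-p\|^2+\E d(g,a)\le\|q-p\|^2+5\eps\le23\eps.
\]
Let $\hat a$ be a point of $A_{g(x)}$ nearest to $a$. Since $r$ is $2$-Lipschitz and $d^2\le d$,
\[
\|r(\hat a)-q\|\le2\|d(g,a)\|+\|r(a)-p\|+\|p-q\|\le3\sqrt{23\eps}+\sqrt{18\eps}\le20\sqrt\eps.
\]
If $\hat a\ne c_\sigma(x)$, then $r(\hat a)$ is the $q$-value of another point of the group, so $|r(\hat a)-q(x)|\ge1/(2K)$. Thus $\Pr[\hat a\ne c_\sigma(x)]\le1600K^2\eps\le1/100$. It follows that $\E|a-c_\sigma|\le23\eps+1/100\le1/64$, and Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
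Suppose that one output is valid for both $z$ and $z'$. Apply Lemma~\ref{lm:force} with $\sigma=z$ and with $\sigma=-z$, and put $h=\mu_z-\mu_{-z}$. Since $c_z-c_{-z}=zq$, we have $\E|h-zq|\le1/32$. For each of the two choices of $\sigma$, the function $c_{T_\sigma}$ is $\eps$-feasible on both $\cD^z$ and $\cD^{z'}$. That is,
\[
|\E[\mu_\sigma(p_z-\theta_\sigma)]|\le\eps\qquad\text{and}\qquad|\E[\mu_\sigma(p_{z'}-\theta_\sigma)]|\le\eps.
\]
So $|\E[\mu_\sigma(p_z-p_{z'})]|\le2\eps$, and hence $\E[(p_z-p_{z'})h]\le4\eps$. Lemma~\ref{lm:fano} applies.
\end{proof}

\section{Helper Claims}
For a finitely supported signed measure $\nu$ on $[t]\times[0,1]$, write $[\nu]_k=\max_{\sigma\in\Sigma_k}\int\sigma\,d\nu$.

\begin{claim}\label{cl:signs}
Let $h:[t]\times[0,1]\to[-B,B]$.
\begin{enumerate}
\item[(a)] If $h$ is a $k$-step function, then $|\int h\,d\nu|\le B[\nu]_k$.
\item[(b)] If each $h(i,\cdot)$ is monotone on each part of a partition into at most $k$ intervals, then $|\int h\,d\nu|\le B[\nu]_{2k}$.
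\item[(c)] If $B=2$ and each $h(i,\cdot)$ has total variation at most $2$, then $|\int h\,d\nu|\le4[\nu]_2$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $\theta$ be uniform in $[-B,B]$ and put $\sigma_\theta=2\cdot\one(h>\theta)-1$. Then $h=B\E_\theta\sigma_\theta$. The functions $\pm\sigma_\theta$ lie in $\Sigma_k$ in case (a), and in $\Sigma_{2k}$ in case (b).

For (c), the Jordan decomposition gives $h(i,v)=h(i,0)+(h^+(i,v)-1)-(h^-(i,v)-1)$, where each $h^\pm(i,\cdot)$ is non-decreasing with values in $[0,2]$. The first term contributes at most $2[\nu]_2$ by (a). Each of the others contributes at most $[\nu]_2$ by (b).
\end{proof}

The following two facts are standard; see \cite[Chapters 4 and 5]{AB}.

\begin{claim}\label{cl:vc}
\begin{enumerate}
\item[(a)] Consider a class of $\{-1,1\}$-valued functions of VC dimension at most $d$, and let $\alpha,\delta\in(0,1/2)$. With $O((d+\log(1/\delta))/\alpha^2)$ i.i.d.\ samples, all sample averages are within $\alpha$ of their expectations with probability at least $1-\delta$.
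\item[(b)] Let $m\ge1$ and $\alpha,\delta\in(0,1/64)$. Suppose that, for every distribution on $[m]\times\{0,1\}$, a learner returns with probability at least $1-\delta$ a classifier whose error is within $\alpha$ of the Bayes error. Then it uses $\Omega((m+\log(1/\delta))/\alpha^2)$ samples.
\end{enumerate}
\end{claim}

\end{document}
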